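# Convergence of the iterates of a nonmonotone MBFGS method for almost all nonconvex functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhou and Zhang proved that the MBFGS method of Li and Fukushima, with a nonmonotone Armijo type line search of memory $M$, satisfies $\liminf\|g_k\|=0$ on nonconvex functions. We study the whole sequence of iterates. Let the objective on $R^n$ have a locally Lipschitz gradient. We prove that, after adding to it almost any polynomial whose degree is bounded in terms of $n$, every bounded run converges to a single stationary point, for all starting points and parameters. This holds for the original method if $M=0$ or $n\le2$. For arbitrary $M$ and $n$, it holds when the shift in the update uses the largest of the last $M+1$ gradient norms. With this shift and a shift exponent $r\le 2/3$, we also prove that $\|g_k\|\to0$ for every bounded run on every real analytic function. No bound on the quasi-Newton matrices is assumed.

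*MSC:* 90C30; 90C53; 65K05

*Keywords:* Nonmonotone line search; MBFGS method; Nonconvex minimization; Convergence of iterates

## 1. Introduction

We are concerned with the problem

$$\min f(x),\quad x\in R^n, \tag{1.1}$$

where $f$ is continuously differentiable and need not be convex. We write $g$ for its gradient and $g_k=g(x_k)$.

The nonmonotone line search of Grippo et al. [5] compares a trial value with the largest of the last $M+1$ function values. It is often combined with the BFGS method. Powell [12] proved that the BFGS method with Wolfe steps converges on convex functions. The examples of Dai [2], Mascarenhas [11] and Diao [3] show that it can fail without convexity.

Li and Fukushima [7] restored global convergence by adding a shift to the secant vector, which gives the MBFGS method. Zhou and Zhang [16] combined this update with a nonmonotone Armijo type line search; see also Xiao et al. [15]. For a bounded level set and a Lipschitz gradient, Theorem 3.3 of [16] states that

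$$\liminf_{k\to\infty}\|g_k\|=0. \tag{1.2}$$

Relation (1.2) excludes neither divergence of the iterates nor nonstationary accumulation points. Mannel [10] stressed this gap and closed it for a limited memory method, whose matrices can be bounded in terms of the current gradient. Convergence of the iterates of nonmonotone methods is known under Łojasiewicz type inequalities [8,14], but those results need a bound on the gradient in terms of the recent steps. Neither kind of bound is available for the MBFGS method, whose matrix retains information from all earlier iterations.

The purpose of this paper is to go beyond (1.2) without such bounds. We treat the shift of [16] (Rule I) and a version that uses the last $M+1$ gradient norms (Rule II). The two rules coincide when $M=0$. For bounded runs and locally Lipschitz gradients we prove the following.

- Suppose that $n\le2$, or that the reference values of the line search converge at some polynomial rate. Under either rule, a nonstationary accumulation point can then occur only where a level set of $f$ contains a flat piece (Theorem 3.5).
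- Under Rule II, $\|g_k\|\to0$ if $f$ has Łojasiewicz exponent $\theta$ and the shift exponent $r$ satisfies $\theta(2+3r)<4$ (Theorem 3.6). This covers all real analytic functions when $r\le2/3$.
- For almost every $f$, the whole sequence converges to a stationary point for every $r>0$, provided that Rule II is used or $n\le2$ (Theorem 4.2).

For Rule I with $M\ge1$ and $n\ge3$, we prove the last statement only for runs that have the polynomial rate just mentioned. To our knowledge, these statements are new even for $M=0$.

Trace and determinant estimates go back to Powell [12] and Byrd and Nocedal [1]. Our main new tool is a determinant estimate for the matrix $B_k+I+g_kg_k^T/t$, where $B_k$ is the MBFGS matrix and $t>0$. It applies to a block of iterations whatever the matrix at the start of the block. A segment of limit points also appears in Powell's study of the DFP method with exact line searches in two variables [13]. "Almost every" is meant in the sense of prevalence [6].

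Section 2 states the algorithm. Section 3 analyses its accumulation points. Section 4 proves convergence for almost all objective functions.

## 2. Algorithm

The shift of [7,16] is a power of $\|g_k\|$. In a nonmonotone method one gradient may be far smaller than its neighbours, while the line search is governed by the worst recent iterate. We therefore allow two choices:

$$\text{Rule I: }\ \gamma_k=\|g_k\|,\qquad\qquad \text{Rule II: }\ \gamma_k=\max_{0\le j\le\min\{k,M\}}\|g_{k-j}\|.$$

**Algorithm 2.1** (*Nonmonotone MBFGS method*).

Step 1: Choose $x_0\in R^n$, $\delta_1,\rho\in(0,1)$, $\delta_2,C,r>0$, an integer $M\ge0$, and one of the two rules. Set $B_0=I$ and $k=0$.

Step 2: Stop if $g_k=0$. Otherwise set $d_k=-B_k^{-1}g_k$.

Step 3: Put $R_k=\max_{0\le j\le\min\{k,M\}}f(x_{k-j})$. Let $\alpha_k$ be the largest $\alpha\in\{1,\rho,\rho^2,\dots\}$ with

$$f(x_k+\alpha d_k)\le R_k+\delta_1\alpha g_k^Td_k-\delta_2\|\alpha d_k\|^2. \tag{2.1}$$

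Step 4: Set $s_k=\alpha_kd_k$, $x_{k+1}=x_k+s_k$ and $y_k=g_{k+1}-g_k$.

Step 5: Set

$$z_k=y_k+\Big(C\gamma_k^r+\max\Big\{0,-\frac{y_k^Ts_k}{\|s_k\|^2}\Big\}\Big)s_k,\qquad B_{k+1}=B_k-\frac{B_ks_ks_k^TB_k}{s_k^TB_ks_k}+\frac{z_kz_k^T}{z_k^Ts_k}.$$

Step 6: Increase $k$ by one and return to Step 2.

**Remark.** With Rule I this is the algorithm of [16]. Under both rules,

$$\zeta_k:=z_k^Ts_k\ge C\gamma_k^r\|s_k\|^2>0. \tag{2.2}$$

Hence $B_k$ is positive definite, $d_k$ is a descent direction, and Step 3 terminates as in [16, Proposition 2.1]. We consider only infinite runs, so $g_k\ne0$ for all $k$.

We use the notation

$$a_k=g_k^TB_k^{-1}g_k,\qquad \beta_k=-g_k^Ts_k=\alpha_ka_k,\qquad D_k=\beta_k+\|s_k\|^2.$$

Since $B_ks_k=-\alpha_kg_k$, the update can be written as

$$B_{k+1}=\hat B_k+\frac{z_kz_k^T}{\zeta_k},\qquad \hat B_k=B_k-\frac{g_kg_k^T}{a_k}\succeq0,\qquad \hat B_ks_k=0. \tag{2.3}$$

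## 3. Global convergence

The following assumption is in force throughout this section.

**Assumption A.** (1) The iterates lie in a compact set $\Omega$.

(2) $f$ is continuously differentiable on $R^n$, and $g$ is Lipschitz continuous in a neighborhood of $\Omega$.

The iterates stay in the level set $\{x: f(x)\le f(x_0)\}$, so (1) holds when that set is bounded, as is assumed in [16]. We write $u\lesssim v$ if $u\le cv$ with a constant $c>0$ that does not depend on the iteration indices.

Since $g$ is bounded on bounded sets, there is $L\ge1$ such that

$$\|g(x')-g(x)\|\le L\|x'-x\|,\qquad f(x')\le f(x)+g(x)^T(x'-x)+\tfrac L2\|x'-x\|^2 \tag{3.1}$$

whenever $x\in\Omega$ and $\|x'-x\|\le \operatorname{diam}(\Omega)/\rho$. Put $\bar\gamma=\max_\Omega\|g\|$ and $L_1=2L+C\bar\gamma^r$. Then $\|z_k\|\le L_1\|s_k\|$. By (2.2), if $C\gamma_k^r\ge\mu>0$, then

$$\zeta_k\ge\mu\|s_k\|^2,\qquad \frac{\|z_k\|^2}{\zeta_k}\le\Lambda:=\frac{L_1^2}{\mu},\qquad \Lambda\ge1. \tag{3.2}$$

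By (2.1), $R_k$ is nonincreasing. Let $f^*$ be its limit and put $\eta_k=R_k-f^*$. For $k<0$ put $\eta_k=\eta_0$.

The first lemma is a quantitative form of the backward induction in [5,16]. Similar estimates appear in [8,14].

**Lemma 3.1.** *We have*

$$D_k\lesssim\eta_k-\eta_{k+M+1},\qquad \sum_{j\ge k}D_j\lesssim\eta_k. \tag{3.3}$$

*Moreover $\eta_k>0$, $s_k\to0$ and $f(x_k)\to f^*$. There is $c_1>0$ such that*

$$\beta_k\le c_1\|s_k\|^2\quad\text{whenever }\alpha_k<1. \tag{3.4}$$

**Proof.** Put $E_k=R_k-f(x_{k+1})$, so that $E_k\ge\delta_1\beta_k+\delta_2\|s_k\|^2$. By (3.1),

$$f(x_{l+2})\le f(x_{l+1})+\frac{L}{2\delta_2}E_{l+1}.$$

With $A=1+L/(2\delta_2)$, this gives $E_l\le R_l-R_{l+1}+AE_{l+1}$. Choose $i\in[k,k+M]$ with $f(x_{i+1})=R_{k+M+1}$. Applying the inequality for $l=k,\dots,i-1$, we get

$$E_k\le A^M(R_k-R_i+E_i)=A^M(\eta_k-\eta_{k+M+1}).$$

This proves (3.3). It also gives $\eta_k>0$, $s_k\to0$ and $f(x_{k+1})=R_k-E_k\to f^*$.

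If $\alpha_k<1$, then $\alpha_k/\rho$ violates (2.1). Using $R_k\ge f(x_k)$ and (3.1), we obtain $(1-\delta_1)\beta_k\le(L/2+\delta_2)\|s_k\|^2/\rho$. This is (3.4). □

The next lemma recovers (1.2) with a rate and bounds the growth of $B_k$.

**Lemma 3.2.** (i) *We have $\min_{j<k}\|g_j\|\lesssim k^{-1/(2+2r)}$. In particular, (1.2) holds.*

(ii) *If $\gamma_k\gtrsim\eta_k^\theta$ for some $\theta\in[1/2,1)$, then for all large $k$,*

$$k\lesssim\eta_k^{\,1-\theta(2+2r)}\log\frac1{\eta_k},\qquad \operatorname{tr}B_k\lesssim\eta_k^{\,1-\theta(2+3r)}\log\frac1{\eta_k}. \tag{3.5}$$

**Proof.** Fix $k\ge1$. Put $\varepsilon_k=\min_{j<k}\gamma_j$, $\mu=C\varepsilon_k^r$ and $\Lambda=L_1^2/\mu$. Define

$$q_j=\frac{s_j^TB_js_j}{\|s_j\|^2}=\frac{\alpha_j\beta_j}{\|s_j\|^2},\qquad \omega_j=\frac{\|g_j\|^2}{a_j},\qquad b_j=\frac{\min\{1,q_j\}}{\omega_j}.$$

The Cauchy–Schwarz inequality gives $q_j\le\omega_j$, so $b_j\le1$. Taking traces in (2.3), we get

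$$\operatorname{tr}B_k+\sum_{j<k}\omega_j\le n+k\Lambda. \tag{3.6}$$

We first show that

$$\bar b:=\frac1k\sum_{j<k}b_j\gtrsim\mu^2\quad\text{if }k\ge\Lambda. \tag{3.7}$$

In this case $\det B_k\le(1+k^2)^n\le3^{nk}$ by (3.6). Also

$$\det B_{j+1}=\frac{\zeta_j}{s_j^TB_js_j}\det B_j\ge\frac{\mu}{q_j}\det B_j.$$

So the geometric mean of $q_0,\dots,q_{k-1}$ is at least $3^{-n}\mu$. The arithmetic mean of the $\omega_j$ is at most $(n+1)\Lambda$. Hence the geometric mean of the $q_j/\omega_j$ is $\gtrsim\mu^2$.

If $q_j>1$, then $q_j\le\omega_j=b_j\omega_j^2$. Thus in all cases

$$\frac{q_j}{\omega_j}=b_j\max\{1,q_j\}\le b_j(1+b_j\omega_j^2)\le b_j(1+b_j\Lambda^2)\Big(1+\frac{\omega_j}\Lambda\Big)^2.$$

The arithmetic–geometric mean inequality, applied to each factor, gives $\mu^2\lesssim\bar b(1+\bar b\Lambda^2)$. Either $\bar b\Lambda^2\le1$ or $\bar b>\Lambda^{-2}$, and (3.7) follows in both cases.

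Next, (3.4) gives $\min\{1,q_j\}\lesssim\alpha_j$, so $b_j\|g_j\|^2\lesssim\beta_j$. Also $\gamma_j\le\|g_j\|+L\sum_i\|s_i\|$, where $i$ runs over $\max\{0,j-M\}\le i<j$. Since $b_j\le1$, (3.3) yields

$$b_j\gamma_j^2\lesssim\eta_{j-M}-\eta_{j+M+1}. \tag{3.8}$$

If $k\ge\Lambda$, summing (3.8) and using (3.7) gives $k\varepsilon_k^{2+2r}\lesssim1$. If $k<\Lambda$, the same bound holds because $\varepsilon_k\le\bar\gamma$. This proves (i).

For (ii), note that $\mu\gtrsim\eta_k^{\theta r}$. Put $u_j=\eta_{j-M}/\eta_{j+M+1}\ge1$. For $j<k$, (3.8) gives

$$b_j\eta_k^{2\theta-1}\lesssim \frac{b_j\gamma_j^2}{\eta_j}\lesssim u_j-1.$$

The left side is also bounded, so it is $\lesssim\min\{1,u_j-1\}\le2\log u_j$. Summing over $j<k$ and using (3.7), we obtain for $k\ge\Lambda$

$$k\,\eta_k^{2\theta r+2\theta-1}\lesssim\log(\eta_0/\eta_{k+M}).$$

If $k<\Lambda$, then $k\lesssim\eta_k^{-\theta r}$. In both cases the first bound in (3.5) follows at the index $k+M$, because $\eta_{k+M}\le\eta_k$. The second bound follows from the first and (3.6). □

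We come to the main estimate. By an interval we mean a finite set of consecutive integers. For a finite index set $J$, put

$$W(J)=\sum_{i\in J}\frac{g_ig_i^T}{a_i},\qquad S(J)=\sum_{i\in J}\frac1{a_i}.$$

**Lemma 3.3.** *Fix $\tau>0$, and put $\mu=C\tau^r$ and $\Lambda=L_1^2/\mu$. Let $J=\{j,\dots,j+N-1\}$ be an interval on which $\|g_k\|\ge\tau$.*

(i) *We have $W(J)\preceq B_j+\Lambda NI$. For every $J'\subset J\setminus\{j\}$, we have $s_j^TW(J')s_j\le\Lambda N\|s_j\|^2$.*

(ii) *There are $K,c>0$, independent of $J$ and $B_j$, with the following property. If $\sum_{k\in J}D_k\le\Delta\le1/2$ and $N\ge K\log(1/\Delta)$, then*

$$S(J)\ge cN^2/\Delta. \tag{3.9}$$

**Proof.** Summing (2.3) over $J$ gives

$$B_{j+N}+W(J)\preceq B_j+\Lambda NI. \tag{3.10}$$

In particular $W(J')\preceq\hat B_j+\Lambda NI$. Since $\hat B_js_j=0$, (i) follows.

For (ii), put $c_0=\min\{1,\log(1+\mu/(1+c_1))\}$. Choose $T$ so large that $c_0/T+2L/\sqrt T\le c_0/2$, and set

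$$t=\frac{T\Delta}N,\qquad G_k=B_k+I+\frac{g_kg_k^T}t.$$

For $k\in J$, we pass from $G_k$ to $G_{k+1}$ in three steps.

First let $G'=G_k-g_kg_k^T/a_k=\hat B_k+I+g_kg_k^T/t$. Since

$$g_k^TG_k^{-1}g_k\le g_k^T\Big(B_k+\frac{g_kg_k^T}t\Big)^{-1}g_k=\frac{a_kt}{a_k+t},$$

we have $\det G'/\det G_k=1-g_k^TG_k^{-1}g_k/a_k\ge(1+t/a_k)^{-1}$.

Next let $G''=G'+z_kz_k^T/\zeta_k$. The Cauchy–Schwarz inequality and $\hat B_ks_k=0$ give

$$\frac{\det G''}{\det G'}=1+\frac{z_k^T(G')^{-1}z_k}{\zeta_k}\ge1+\frac{\zeta_k}{s_k^TG's_k}=1+\frac{\zeta_k}{\|s_k\|^2+\beta_k^2/t}.$$

Denote the logarithm of the last expression by $\phi_k$.

Finally let $Q=B_{k+1}+I$, so that $G''=Q+g_kg_k^T/t$. Since $Q^{-1}\preceq I$, the triangle inequality gives

$$\frac{\det G_{k+1}}{\det G''}=\frac{t+g_{k+1}^TQ^{-1}g_{k+1}}{t+g_k^TQ^{-1}g_k}\ge\Big(1+\frac{\|y_k\|}{\sqrt t}\Big)^{-2}.$$

Together these bounds yield

$$\log\frac{\det G_{k+1}}{\det G_k}\ge\phi_k-\frac t{a_k}-\frac{2L\|s_k\|}{\sqrt t}. \tag{3.11}$$

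We claim that $\phi_k+t/a_k\ge c_0(1-D_k/t)$. This is clear if $D_k>t$. If $D_k\le t$ and $\alpha_k=1$, then $a_k=\beta_k\le t$, so $t/a_k\ge c_0$. If $D_k\le t$ and $\alpha_k<1$, then $\beta_k^2/t\le\beta_k\le c_1\|s_k\|^2$ by (3.4), so $\phi_k\ge c_0$. This proves the claim.

Now $\sum_JD_k/t\le N/T$ and $\sum_J\|s_k\|/\sqrt t\le N/\sqrt T$. Summing (3.11), we get

$$\log\frac{\det G_{j+N}}{\det G_j}\ge\frac{c_0N}2-2tS(J).$$

On the other hand, (3.10) and $G_j\succeq I$ give $G_{j+N}\preceq(1+\Lambda N+\bar\gamma^2/t)G_j$. So the left side is at most

$$n\log\Big(1+\Lambda N+\frac{\bar\gamma^2N}{T\Delta}\Big)\lesssim\log N+\log\frac1\Delta.$$

If $K$ is large enough, it is therefore at most $c_0N/4$. Hence $S(J)\ge c_0N/(8t)$, which is (3.9). □

Suppose now that $\bar x$ is an accumulation point with $g(\bar x)\ne0$. Let $U$ be any closed ball centered at $\bar x$ on which $\|g\|\ge\tau>0$. A *passage* is an infinite sequence $(J_\nu)$ of intervals such that

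- $\min J_\nu\to\infty$, and $x_k\in U$ for all $k\in J_\nu$;
- the sets $\{x_k:k\in J_\nu\}$ converge in the Hausdorff metric to a compact set with more than one point, called the *trace*.

A *subpassage* is a passage $(J'_\nu)$ with $J'_\nu\subset J_\nu$, where $\nu$ may be restricted to a subsequence.

**Lemma 3.4.** *A passage exists. The trace of any passage is connected and consists of accumulation points, and $f=f^*$ on it. If $\sum_{k\in J_\nu}D_k\le\Delta_\nu\to0$, then for large $\nu$,*

$$|J_\nu|\gtrsim1/\Delta_\nu,\qquad S(J_\nu)\gtrsim|J_\nu|^2/\Delta_\nu, \tag{3.12}$$

*where the first constant may depend on the passage.*

**Proof.** The iterates come arbitrarily close to $\bar x$, and by (1.2) they leave $U$ infinitely often. Take intervals that start at iterates tending to $\bar x$ and end just before the next exit from $U$. Since $s_k\to0$, the diameters of the corresponding sets are bounded away from zero. A subsequence converges in the Hausdorff metric, which gives a passage.

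Every trace is connected because $s_k\to0$, and $f=f^*$ on it by Lemma 3.1. The first bound in (3.12) follows from $\sum_{J_\nu}\|s_k\|\le(|J_\nu|\Delta_\nu)^{1/2}$. It allows us to apply Lemma 3.3(ii), which gives the second bound. □

We call a set $\Gamma\subset R^n$ *flat* if it is compact, connected and has more than one point, $f$ is constant on $\Gamma$, and

$$g(x)^T(x'-x)=0\quad\text{for all }x,x'\in\Gamma.$$

Thus the restriction of $f$ to the affine hull of $\Gamma$ is stationary at every point of $\Gamma$.

**Theorem 3.5.** *Let either rule be used. Suppose that $n\le2$, or that $\eta_k=O(k^{-\sigma})$ for some $\sigma>0$. If $\bar x$ is an accumulation point with $g(\bar x)\neq0$, then every neighborhood of $\bar x$ contains a flat set of accumulation points. For $n\le2$ this set can be taken to be a line segment.*

**Proof.** Since $U$ may be arbitrarily small, it suffices to find a passage with a flat trace.

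*Case 1: $\eta_k=O(k^{-\sigma})$.* We first find a passage $(J_\nu)$ and numbers $\Delta_\nu\to0$, with $\sum_{J_\nu}D_k\le\Delta_\nu$, such that every subpassage satisfies

$$\max J'_\nu-\min J_\nu+1\le\Delta_\nu^{-1/2}|J'_\nu|\quad\text{for all large }\nu. \tag{3.13}$$

Start with any passage, and put $\Delta_\nu=\sum_{k\ge\min J_\nu}D_k$. If every subpassage satisfies $\max J'_\nu\ge2\min J'_\nu$ for large $\nu$, then $\max J'_\nu+1\le2|J'_\nu|$, and (3.13) holds.

Otherwise we may replace the passage by one with $\max J_\nu<2\min J_\nu$, and define $\Delta_\nu$ for the new passage in the same way. By (3.3), $\Delta_\nu\lesssim(\min J_\nu)^{-\sigma}$. Hence $|J_\nu|\le\min J_\nu\le\Delta_\nu^{-2/\sigma}$ for large $\nu$. Now keep $\Delta_\nu$ fixed. If (3.13) fails, some subpassage has $|J'_\nu|<\Delta_\nu^{1/2}|J_\nu|$, and we replace $(J_\nu)$ by it. Since $|J_\nu|\ge1$, this can happen at most $4/\sigma$ times. So (3.13) is eventually achieved.

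Property (3.13) is inherited by subpassages. Replace $(J_\nu)$ by a subpassage whose trace $\Gamma$ has an affine hull of least dimension. Then the traces of all its subpassages have the same affine hull. Let $V$ be the linear space parallel to this hull. We show that $g(x)\perp V$ for every $x\in\Gamma$.

Fix $x\in\Gamma$ and $0<\varepsilon<\operatorname{diam}(\Gamma)/4$, and choose $k_\nu\in J_\nu$ with $x_{k_\nu}\to x$. For large $\nu$, the interval $J_\nu$ contains an index whose iterate lies outside the closed ball of radius $\varepsilon$ about $x$. Move from $k_\nu$ towards that index and stop just before leaving the ball. This gives an interval whose iterates lie in the ball and whose first and last iterates are $\varepsilon-o(1)$ apart. Cut it where the distance from its first iterate first exceeds $\varepsilon/2$. Along a subsequence we obtain two subpassages $(J'_\nu)$ and $(J''_\nu)$, where $J''_\nu$ immediately follows $J'_\nu$.

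Put $N_\nu=|J'_\nu|+|J''_\nu|$. By (3.13), $N_\nu\le\Delta_\nu^{-1/2}|J''_\nu|$. Define the seminorm

$$\|u\|_\nu=\Big(\frac{u^TW(J''_\nu)u}{S(J''_\nu)}\Big)^{1/2}.$$

Its square is a convex combination of the numbers $(g_i^Tu)^2$, $i\in J''_\nu$. For $l\in J'_\nu$, apply Lemma 3.3(i) to the interval from $l$ to $\max J''_\nu$. With (3.12), this gives

$$\|s_l\|_\nu\lesssim\frac{(N_\nu\Delta_\nu)^{1/2}}{|J''_\nu|}\|s_l\|.$$

Therefore, for all $k,k'\in J'_\nu$,

$$\|x_k-x_{k'}\|_\nu\lesssim\frac{(N_\nu\Delta_\nu)^{1/2}}{|J''_\nu|}\sum_{l\in J'_\nu}\|s_l\|\le\frac{N_\nu\Delta_\nu}{|J''_\nu|}\le\Delta_\nu^{1/2}. \tag{3.14}$$

Differences of points in the trace of $(J'_\nu)$ span $V$. So there are vectors $u_\nu^1,\dots,u_\nu^d$ of the form $x_k-x_{k'}$, with $k,k'\in J'_\nu$, that converge to a basis of $V$. By (3.14), $\sum_h\|u_\nu^h\|_\nu^2\to0$. Hence there are indices $i_\nu\in J''_\nu$ with $\sum_h(g_{i_\nu}^Tu_\nu^h)^2\to0$. Any accumulation point $x'$ of $(x_{i_\nu})$ satisfies $\|x'-x\|\le\varepsilon$ and $g(x')\perp V$. Letting $\varepsilon\to0$ gives $g(x)\perp V$. Thus $\Gamma$ is flat.

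*Case 2: $n\le2$.* We show that the trace of every passage lies in a line. It is then a segment on which $f$ is constant, and hence it is flat. Only $n=2$ needs proof.

Write $J=J_\nu$ and $\Delta=\sum_JD_k$, with $\nu$ large. Split $J$, starting from its right end, into consecutive nonempty blocks $J^0,J^1,\dots,J^h$. The block $J^m$ has $N_m=2^m\lceil\Delta^{-1/2}\rceil$ elements, except that $J^h$ may be shorter. Put

$$k_m=\min J^m,\qquad \Delta_m=2^{-m}\Delta+\sum_{k\in J^m}D_k,\qquad e_m=(\Delta_m/N_m)^{1/2}.$$

Then $\sum_m\Delta_m\le3\Delta$ and $\sum_me_m\lesssim\Delta^{1/2}$. For small $\Delta$ we also have $\Delta_m\le1/2$ and $N_m\ge K\log(1/\Delta_m)$ for all $m$.

Let $m<h$. Lemma 3.3(ii) gives $\operatorname{tr}W(J^m)\gtrsim N_m^2/\Delta_m$. Let $v_m$ be a unit eigenvector for the largest eigenvalue of $W(J^m)$. For $l\in J^{m+1}\cup J^{m+2}$ (with $J^{h+1}$ empty), the interval from $l$ to $\max J^m$ has at most $7N_m$ elements. So Lemma 3.3(i) gives

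$$|v_m^Ts_l|\lesssim e_m\|s_l\|. \tag{3.15}$$

If $m+1<h$, a step with index in $J^{m+2}$ satisfies (3.15) for both $v_m$ and $v_{m+1}$. Since $n=2$, the signs can be chosen successively so that $\|v_{m+1}-v_m\|\lesssim e_m+e_{m+1}$. Consequently

$$\sum_m\|v_{m+1}-v_m\|\lesssim\Delta^{1/2}. \tag{3.16}$$

For $k\in J^{m+1}$, (3.15) also gives

$$|v_m^T(x_k-x_{k_m})|\lesssim e_m(N_{m+1}\Delta_{m+1})^{1/2}\lesssim\Delta_m+\Delta_{m+1}. \tag{3.17}$$

Put $w_m=v_m^T(x_{k_m}-x_{k_0})$. Then $w_0=0$ and

$$w_{m+1}-w_m=(v_{m+1}-v_m)^T(x_{k_{m+1}}-x_{k_0})+v_m^T(x_{k_{m+1}}-x_{k_m}).$$

By (3.16), (3.17) and the boundedness of $U$, we get $|w_m|\lesssim\Delta^{1/2}$. Thus, for $k\in J^{m+1}$,

$$|v_0^T(x_k-x_{k_0})|\le\|v_0-v_m\|\operatorname{diam}(U)+|v_m^T(x_k-x_{k_m})|+|w_m|\lesssim\Delta^{1/2}.$$

For $k\in J^0$ we have $\|x_k-x_{k_0}\|\le(N_0\Delta)^{1/2}\lesssim\Delta^{1/4}$. All iterates with index in $J$ therefore lie within $O(\Delta^{1/4})$ of one line. Letting $\nu\to\infty$ completes the proof. □

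We say that $f$ has *Łojasiewicz exponent* $\theta\in[1/2,1)$ at $\bar x$ if, for some $c>0$,

$$|f(x)-f(\bar x)|^\theta\le c\|g(x)\|\quad\text{near }\bar x.$$

This is automatic when $g(\bar x)\ne0$, and it persists when $\theta$ is increased. A real analytic function has this property at every point, with some $\theta<1$ [9].

**Theorem 3.6.** *Let Rule II be used, and let $f$ have Łojasiewicz exponent $\theta\in[1/2,1)$ at every accumulation point. Then*

$$\lim_{k\to\infty}\|g_k\|=0$$

*provided that at least one of the following holds:*

(a) $\theta(2+3r)<4$;

(b) *$\Omega$ contains no flat set on which $g$ is nowhere zero.*

**Proof.** The set of accumulation points is compact, and $f=f^*$ on it. A finite covering gives $|f(x_j)-f^*|^\theta\lesssim\|g_j\|$ for large $j$. This extends to all $j$ because $g_j\ne0$. Choosing $j\in[k-M,k]$ with $f(x_j)=R_k$, we obtain $\gamma_k\ge\|g_j\|\gtrsim\eta_k^\theta$. So (3.5) holds.

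Suppose that there is a nonstationary accumulation point. The first bound in (3.5) gives $\eta_k=O(k^{-\sigma})$ for some $\sigma>0$. Hence Theorem 3.5 applies, and (b) fails.

Now take any passage, and put $j=\min J_\nu$, $N=|J_\nu|$ and $\Delta=\sum_{k\ge j}D_k\lesssim\eta_j$. By Lemma 3.3(i) and (3.12),

$$\operatorname{tr}B_j+n\Lambda N\ge\tau^2S(J_\nu)\gtrsim N^2/\Delta.$$

Since $\Delta\to0$ and $N\gtrsim1/\Delta$, it follows for large $\nu$ that $\operatorname{tr}B_j\gtrsim\Delta^{-3}\gtrsim\eta_j^{-3}$. By the second bound in (3.5), this forces $\theta(2+3r)\ge4$. So (a) fails as well. □

**Corollary 3.7.** *Let $f$ be real analytic on $R^n$. Then $\|g_k\|\to0$ in each of the following cases:*

(a) *Rule II is used, $r\le2/3$, and the run is bounded;*

(b) *$n=2$ and the level set $\{x:f(x)\le f(x_0)\}$ is bounded, with either rule and any $M$ and $r$.*

**Proof.** By compactness, one exponent $\theta<1$ works at all accumulation points. In case (a) we have $\theta(2+3r)\le4\theta<4$, and Theorem 3.6 applies.

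In case (b), a nonstationary accumulation point would give a segment on which $f=f^*$, by Theorem 3.5. By analyticity, $f=f^*\le f(x_0)$ on the whole line through that segment. This contradicts the boundedness of the level set. □

## 4. Almost all objective functions

We now show that flat sets are exceptional. Put $m=\lfloor(n+1)^2/4\rfloor+2$. Let $\mathcal P$ be the space of polynomials on $R^n$ of degree at most $2m-1$, with Lebesgue measure on the coefficients.

We use two standard facts [4, Chapters 2 and 3].

- A locally Lipschitz image in $R^N$ of an open subset of $R^{N'}$, with $N'<N$, is a null set.
- If $\Psi:R^N\to R^N$ is locally Lipschitz, then the points where $\Psi$ is not differentiable or has a singular derivative are mapped onto a null set. This follows from Rademacher's theorem and the area formula.

The proof below is a dimension count of the kind used in transversality theory.

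**Lemma 4.1.** *Let $f_0:R^n\to R$ have a locally Lipschitz gradient. For almost every $p\in\mathcal P$, the function $f=f_0+p$ has the following properties.*

(i) *Near each stationary point $x^*$ we have $\|g(x)\|\ge c\|x-x^*\|$ for some $c>0$.*

(ii) *There is no flat set.*

**Proof.** Write $p(x)=b^Tx+q(x)$, where $q$ has no linear term. The map

$$\Psi(x,q)=(-\nabla f_0(x)-\nabla q(x),\ q)$$

is locally Lipschitz between spaces of equal dimension. A point $x^*$ is stationary for $f$ exactly when $\Psi(x^*,q)=(b,q)$. For almost every $(b,q)$, the map $\Psi$ has a nonsingular derivative at every such point. This derivative is block triangular, so $g$ has a nonsingular derivative at $x^*$. This proves (i).

For (ii), suppose that $\Gamma$ is flat and that its affine hull $H$ has dimension $d\in\{1,\dots,n\}$. Since $\Gamma$ is infinite, it contains distinct points $x^1,\dots,x^m$. Let $v$ be the value of $f$ on $\Gamma$, and let $u^1,\dots,u^d$ be a basis of the linear space parallel to $H$. Then

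$$(f_0+p)(x^i)=v,\qquad \nabla(f_0+p)(x^i)^Tu^h=0\qquad(1\le i\le m,\ 1\le h\le d). \tag{4.1}$$

The configurations $(H,x^1,\dots,x^m,v)$, with distinct points $x^i\in H$, form a smooth manifold of dimension $(d+1)(n-d)+md+1$. Locally on this manifold, the $u^h$ can be chosen smoothly.

For a fixed configuration, (4.1) is a system of $m(d+1)$ linear equations for the coefficients of $p$. These equations are independent. Indeed, an affine function multiplied by $\prod_{j\ne i}\|x-x^j\|^2$ belongs to $\mathcal P$. Its value and gradient vanish at every $x^j$ with $j\ne i$, and they can be prescribed arbitrarily at $x^i$.

Hence the manifold is covered by countably many charts in each of which (4.1) can be solved for $m(d+1)$ of the coefficients. These coefficients are locally Lipschitz functions of the configuration and of the remaining coefficients. So the exceptional polynomials lie in countably many locally Lipschitz images of open sets of dimension

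$$\dim\mathcal P-m(d+1)+(d+1)(n-d)+md+1\le\dim\mathcal P-1,$$

where we used $(d+1)(n-d)\le m-2$. They therefore form a null set. □

We can now prove the main result.

**Theorem 4.2.** *Let $f_0:R^n\to R$ have a locally Lipschitz gradient. For almost every $p\in\mathcal P$, the function $f=f_0+p$ has the following property. For every starting point and all parameters $\delta_1,\delta_2,\rho,C,r,M$ allowed in Step 1, every bounded infinite sequence generated by Algorithm 2.1 converges to a stationary point of $f$, provided that one of the following holds:*

(a) *Rule II is used (this includes Rule I with $M=0$);*

(b) *$n\le2$;*

(c) *$R_k-f^*=O(k^{-\sigma})$ for some $\sigma>0$.*

**Proof.** Take $p$ as in Lemma 4.1. This choice does not depend on the starting point or the parameters. Assumption A holds for every bounded run.

By Lemma 4.1(i), near a stationary point $x^*$ we have

$$|f(x)-f(x^*)|\lesssim\|x-x^*\|^2\lesssim\|g(x)\|^2.$$

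So $f$ has Łojasiewicz exponent $1/2$ everywhere. By Lemma 4.1(ii), $f$ has no flat set. Thus every accumulation point is stationary, by Theorem 3.6(b) in case (a) and by Theorem 3.5 in cases (b) and (c).

The sequence is bounded and $s_k\to0$, so its set of accumulation points is connected. Stationary points are isolated by Lemma 4.1(i). Hence this set is a single point, and the sequence converges to it. □

## 5. Conclusions

For almost every objective with a locally Lipschitz gradient, we have strengthened $\liminf\|g_k\|=0$ to convergence of every bounded run to a stationary point. The result covers the algorithm of Zhou and Zhang when $M=0$ or $n\le2$, and it covers all $M$ and $n$ under Rule II. Under Rule II with $r\le2/3$, every accumulation point of a bounded run is stationary for every real analytic objective.

Two questions remain open. We do not know whether the rate condition (c) of Theorem 4.2 can be dropped for Rule I when $M\ge1$ and $n\ge3$. We also do not know whether nonstationary accumulation points actually occur for some exceptional function satisfying Assumption A.
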